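# Identification of Generalized Social Interactions in Finite Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volpe (2026) shows that endogenous interaction effects in a binary choice model can be recovered from finite networks by linear IV, using an outcome defined through a limit of inverse moment matrices. This paper gives a short, self-contained proof of that theorem. I track the net weight that the outcome places on each subsample size. One inequality shows that every net weight is zero in the limit, so the finite-sample bias cancels without being calculated. The proof needs no bias expansion, no asymptotic formula for the inverse matrices, and no tail condition on subsample sizes.

**Keywords:** social interactions, binary choice, internal instruments, bias correction, identification.

## 1. Introduction

In the model of Brock and Durlauf (2001), agents respond to the expected behavior of their peers, while data record only realized behavior. Substituting one for the other adds noise to the regressors. It also biases the outcome, which is a nonlinear function of a sample share. Volpe (2026, Theorem 3) resolves both problems in a model with several types of agents and unobserved network effects. He uses one part of each network as an instrument for another, and he corrects the outcome by combining two nested subsamples.

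In this paper, I give a simpler proof of both parts of that theorem, for the same estimand. The only earlier proof I know is Volpe's. It expands the inverse choice function to arbitrary order, expresses the terms through cumulants and Bell polynomials, and cancels them up to a remainder. His Online Appendix B.2 then obtains the limiting weights from an asymptotic formula, attributed to Lagrange interpolation without derivation, and evaluates a telescoping series. Existence of moments is addressed by a separate tail condition.

Section 2 sets out the model and Volpe's sampling conditions. Section 3 develops the proof, which rests on one quantity: the net weight on a subsample size, adding its contributions as the larger and as the smaller subsample. Testing the defining equations against a single polynomial shows that this weight tends to zero. The standard deviation of a sample mean then gives integrability and unbiasedness together. This removes the expansion, and it also shortens what would remain of the original proof without it. The linear systems are never solved, even approximately, and the tail condition is not needed.

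Several ingredients have precedents. The estimand and the closed form of its weights are Volpe's, and the cancellation in Lemma 2 is a rearrangement of his telescoping sum. That device belongs to the randomized debiasing methods of McLeish (2011) and Rhee and Glynn (2015). Blanchet and Glynn (2015) apply these methods to functions of a mean, and Lee and Valiant (2019) treat functions of a Bernoulli probability. My test polynomial is an unnormalized Lagrange basis polynomial. Giorgi, Lemaire, and Pagès (2016) study limits of related extrapolation weights, for deterministic levels, through explicit product formulas.

## 2. Model and Sampling Design

### 2.1. Econometric Specification

Draw one network from the population, and suppress its index. Each agent belongs to one of $K$ types. An agent $i$ of type $k$ chooses

$$\omega_i=\mathbf 1\Big\{h_k+\alpha+\sum_{\ell=1}^K J_{k\ell}m^\ell+\varepsilon_i\ge 0\Big\}.$$

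Here $\alpha$ is the network effect, and $m=(m^1,\dots,m^K)'$ is the vector of equilibrium choice probabilities. The taste $\varepsilon_i$ has a distribution function $F_k$ that is continuous, strictly increasing, and symmetric about zero. Whichever equilibrium is realized, it satisfies

$$F_k^{-1}(m^k)=h_k+\alpha+\sum_{\ell=1}^K J_{k\ell}m^\ell,\qquad k=1,\dots,K. \tag{1}$$

The researcher observes types and choices, but not $m$. In case (i), $\alpha$ is unobserved and $W$ denotes an empty vector. In case (ii), $\alpha=W'd$ for an observed vector $W$. In both cases, write $\theta=(W',m')'$.

The agents of each type $k$ are split at random into disjoint, nonempty sets $a^k$ and $b^k$, and a smaller set $a'^k\subset a^k$ is drawn. The average choices in these sets are $\bar\omega_a^k$, $\bar\omega_b^k$, and $\bar\omega_{a'}^k$.

**Assumption B.1.** Given $\theta$, the agents' types, and the split, the tastes are independent, with distribution $F_k$ for type $k$.

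**Assumption B.2.** The matrix $\operatorname{Var}(\theta)$ is finite and nonsingular.

These are Volpe's assumptions in the form in which he uses them. His proof also conditions on the network and the split, and his Online Appendix B.1 includes $W$ in the rank condition. By B.1 and (1), choices are conditionally independent Bernoulli variables, with mean $m^k$ for type $k$.

### 2.2. Sampling Conditions

Volpe's theorem refers to sampling conditions given in his Online Appendix B.2. I state them in a slightly more general form. Fix integers $1\le s_0<s_1<\cdots$ with $\sum_j s_j^{-1/2}<\infty$. His design is $s_j=2^j$.

**Assumption C.1.** For each $k$, the size $|a^k|$ is independent of $\theta$ and has support $\{s_1,s_2,\dots\}$. If $|a^k|=s_j$, then $|a'^k|=s_{j-1}$.

**Assumption C.2.** For each $k$, sample shares are transformed by a Lipschitz function $q_k:[0,1]\to\mathbb R$ such that $q_k(m^k)=F_k^{-1}(m^k)$ almost surely.

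Every network is finite, and its total size may depend on $\theta$. A convention such as C.2 is needed to define the outcome, because $F_k^{-1}$ is infinite at zero and one. Volpe assumes $m^k\in[\delta,1-\delta]$ and extends $F_k^{-1}$ smoothly from that interval, which satisfies C.2. Section 3.3 examines the role of both conditions.

### 2.3. The Corrected Outcome

Fix a type and omit $k$. Let $\pi_j=\mathrm P(|a|=s_j)>0$ and $H_j=\pi_1+\dots+\pi_j$, with $H_0=0$.

Volpe's partitioning rules are as follows. Rule 1 always selects $a$. Rule $p\ge2$ selects $a'$ if $|a|=s_p$, and selects $a$ otherwise. Let $T_p$ be the reciprocal of the size selected by rule $p$. Define

$$\mathbf E_P=\big[\mathrm E(T_p^{\,r-1})\big]_{r,p=1}^P,\qquad w^P=\mathbf E_P^{-1}(1,0,\dots,0)',$$

$$\Omega_j^P=\sum_{p=1}^P w_p^P\,\mathbf 1\{\text{rule $p$ selects $a$ when }|a|=s_j\},\qquad \Omega_j=\lim_{P\to\infty}\Omega_j^P .$$

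Lemma 1 shows that the inverses and limits exist. On the event $|a|=s_j$, the corrected outcome is

$$Y=\Omega_j\,q(\bar\omega_a)+(1-\Omega_j)\,q(\bar\omega_{a'}). \tag{2}$$

This is equation (16) of Volpe (2026).

## 3. Identification of Endogenous Interaction Effects

### 3.1. Net Weights on Subsample Sizes

A subsample of size $s_j$ enters (2) in two ways: as $a$ when $|a|=s_j$, and as $a'$ when $|a|=s_{j+1}$. For any weights $u=(u_j)_{j\ge1}$ with $u_1=1$, define the *net weight* on this size by

$$g_j(u)=\pi_ju_j+\pi_{j+1}(1-u_{j+1}).$$

For a sequence $(t_j)_{j\ge0}$, collecting the coefficient of each $t_j$ gives

$$\sum_{j\ge1}\pi_ju_jt_j+\sum_{j\ge1}\pi_j(1-u_j)t_{j-1}=\sum_{j\ge1}g_j(u)\,t_j, \tag{3}$$

provided both series on the left converge absolutely. I apply (3) twice, first to a polynomial in the inverse size and then to the bias.

**Lemma 1 (Zero Net Weights).** *Under C.1, every $\mathbf E_P$ is nonsingular and every limit $\Omega_j$ exists. Moreover, $g_j(\Omega)=0$ and $\pi_j\Omega_j=H_j$ for all $j\ge1$.*

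*Proof.* Write $x_j=1/s_j$. A linear relation among the rows of $\mathbf E_P$ is a polynomial $f$ of degree below $P$ with $\mathrm Ef(T_p)=0$ for all $p\le P$. For $p\ge2$,

$$\mathrm Ef(T_p)-\mathrm Ef(T_1)=\pi_p\,[f(x_{p-1})-f(x_p)].$$

Hence $f(x_1)=\dots=f(x_P)$, so $f$ is constant, and therefore zero. Thus $\mathbf E_P$ is nonsingular.

The definition of $w^P$ says that $\sum_p w_p^P\,\mathrm Ef(T_p)=f(0)$ for every polynomial $f$ of degree below $P$. Taking $f=1$ gives $\sum_pw_p^P=1$. It follows that $\Omega_i^P=1$ for $i=1$ and for $i>P$, since all $P$ rules then select $a$. In particular, $g_i(\Omega^P)=\pi_i$ for $i>P$. Conditioning on $|a|$ and applying (3) with $t_i=f(x_i)$ now gives

$$f(0)=\sum_{i=1}^P g_i(\Omega^P)f(x_i)+\sum_{i>P}\pi_if(x_i). \tag{4}$$

Fix $j$, let $P\ge j$, and take

$$f(x)=\prod_{1\le i\le P,\ i\ne j}(1-s_ix).$$

The left side of (4) is one, and only the $j$th term of the first sum survives. The second sum lies in $[0,1]$, because every factor of $f(x_i)$ does when $i>P$. Therefore

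$$|g_j(\Omega^P)|\le\prod_{1\le i\le P,\ i\ne j}\Big|1-\frac{s_i}{s_j}\Big|^{-1}\longrightarrow0\qquad\text{as }P\to\infty,$$

since $s_i\to\infty$. Finally, $\pi_1\Omega_1^P=H_1$ and $\pi_{j+1}\Omega_{j+1}^P=\pi_j\Omega_j^P+\pi_{j+1}-g_j(\Omega^P)$. Induction on $j$ gives $\pi_j\Omega_j^P\to H_j$, and then $g_j(\Omega)=\lim_P g_j(\Omega^P)=0$. ∎

Since each size has zero net weight, the value of the bias at that size is irrelevant. Only a summable bound on it is needed.

**Lemma 2 (Unbiasedness).** *Under B.1, C.1, and C.2, $\mathrm E(|Y^k|\mid\theta)$ is bounded and $\mathrm E(Y^k\mid\theta)=F_k^{-1}(m^k)$.*

*Proof.* Condition on $\theta$ throughout, and omit $k$. Let $e_j=q(B_j/s_j)-q(m)$, where $B_j$ is Binomial$(s_j,m)$. If $\lambda$ is the Lipschitz constant of $q$, then

$$\mathrm E|e_j|\le\lambda\operatorname{Var}(B_j/s_j)^{1/2}\le\lambda s_j^{-1/2}.$$

The event $|a|=s_j$ has probability $\pi_j$. Given this event, $q(\bar\omega_a)-q(m)$ is distributed as $e_j$, and $q(\bar\omega_{a'})-q(m)$ is distributed as $e_{j-1}$. By Lemma 1, both $\pi_j\Omega_j=H_j$ and $\pi_j(1-\Omega_j)=-H_{j-1}$ lie in $[-1,1]$. Hence

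$$\mathrm E|Y-q(m)|\le\sum_{j\ge1}\big(\mathrm E|e_j|+\mathrm E|e_{j-1}|\big)\le2\lambda\sum_{j\ge0}s_j^{-1/2}<\infty .$$

As $q$ is bounded, this proves the first claim. It also justifies (3) with $t_j=\mathrm Ee_j$, so that

$$\mathrm E[Y-q(m)]=\sum_{j\ge1}g_j(\Omega)\,\mathrm Ee_j=0. \qquad ∎$$

### 3.2. The IV Estimand

Define the regressors and instruments

$$X=(1,W',\bar\omega_a^1,\dots,\bar\omega_a^K)',\qquad Z=(1,W',\bar\omega_b^1,\dots,\bar\omega_b^K)',$$

recalling that $W$ is absent in case (i).

**Theorem 1 (Volpe, 2026, Theorem 3).** *Let B.1, B.2, C.1, and C.2 hold, and let the distributions $F_k$ be identified.*

*(i) For any types $k_1$ and $k_2$, the vector*

$$\beta_{k_1,k_2}=(h_{k_1}-h_{k_2},\,J_{k_11}-J_{k_21},\dots,J_{k_1K}-J_{k_2K})'$$

*is identified, and*

$$\beta_{k_1,k_2}=\mathrm E(ZX')^{-1}\,\mathrm E\big(Z[Y^{k_1}-Y^{k_2}]\big).$$

*(ii) If $\alpha=W'd$ with $W$ observed, then $\beta_k=(h_k,d',J_{k1},\dots,J_{kK})'$ is identified for each $k$, and*

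$$\beta_k=\mathrm E(ZX')^{-1}\,\mathrm E(ZY^k).$$

The Appendix derives the theorem from Lemma 2 by iterated expectations. That step makes no use of the particular partitioning rules. It applies equally to any other rules for which the moments exist and $\mathrm E(Y^k\mid\theta)=F_k^{-1}(m^k)$.

The expectations in the theorem are finite however quickly $\pi_j$ decays. With i.i.d. networks, the sample analogues are therefore strongly consistent. Volpe's tail condition remains relevant to finite variance and asymptotic normality, which are not part of the theorem.

### 3.3. The Role of the Sampling Conditions

The next two properties are not used in the proof of Theorem 1. They clarify its scope. The first shows that the endpoint convention is needed only for the IV formulas.

**Property 1.** *The identification claims in both parts of Theorem 1 hold without C.2.*

The second shows that the theorem has to be read together with a sampling condition such as C.1.

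**Property 2.** *Fix $M\ge1$. Suppose there are two types, tastes are standard logistic, and every network has $M$ agents of each type. Then B.1 and B.2 do not suffice to identify $J_{12}-J_{22}$.*

The proof of Property 2 is a linear independence argument of the kind used for panel data by Chamberlain (2010) and Bonhomme, Dano, and Graham (2023). A related failure, for random-effects regression with fixed binomial sample sizes, appears in arXiv:2612.32361.

## 4. Conclusion

Volpe's correction is exact because it places zero net weight on every subsample size. This follows from one polynomial inequality, and it reduces the identification theorem to a variance bound and iterated expectations. The argument concerns the limiting outcome in the theorem. It does not measure the bias that remains when only finitely many rules are used, and for that question an expansion is still informative.

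## Appendix

*Proof of Theorem 1.* Let $X^*=(1,\theta')'$ and $Q=\mathrm E(X^*X^{*\prime})$. By B.2, $Q$ is finite and nonsingular. Set $(V,\beta)=(Y^{k_1}-Y^{k_2},\beta_{k_1,k_2})$ in case (i), and $(V,\beta)=(Y^k,\beta_k)$ in case (ii). By B.1, Lemma 2, and (1),

$$\mathrm E(X\mid\theta)=X^*,\qquad \mathrm E(V\mid\theta)=X^{*\prime}\beta,$$

where $\alpha$ cancels in case (i). The products $ZX'$ and $ZV$ are integrable, since $\mathrm E\|W\|^2<\infty$ and $\mathrm E(|V|\mid\theta)$ is bounded.

Let $\mathcal G$ be generated by $\theta$, the types, the split, and all choices in the sets $a^k$. Both $X$ and $V$ are $\mathcal G$-measurable, and B.1 gives $\mathrm E(Z\mid\mathcal G)=X^*$. Conditioning first on $\mathcal G$ and then on $\theta$ yields

$$\mathrm E(ZX')=\mathrm E(X^*X')=Q,\qquad \mathrm E(ZV)=\mathrm E(X^*V)=Q\beta.$$

Thus $\beta=\mathrm E(ZX')^{-1}\mathrm E(ZV)$, and both moments are determined by the distribution of the data. ∎

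*Proof of Property 1.* Keep the notation above. The identity $\mathrm E(ZX')=Q$ did not use C.2, so it suffices to identify $Q\beta$. For $R>0$, let $q_k^R$ be $F_k^{-1}$ truncated to the range $[-R,R]$, which is continuous on $[0,1]$. Conditioning on $\mathcal G$ gives

$$\mathrm E\big[Zq_k^R(\bar\omega_a^k)\,\big|\,|a^k|=s_j\big]=\mathrm E\big[X^*q_k^R(\bar\omega_a^k)\,\big|\,|a^k|=s_j\big].$$

By C.1, the law of large numbers, and dominated convergence, the right side tends to $\mathrm E[X^*q_k^R(m^k)]$ as $j\to\infty$. This vector is therefore identified for every $k$ and $R$.

In case (ii), $q_k^R(m^k)\to X^{*\prime}\beta$ as $R\to\infty$, with absolute value at most $|X^{*\prime}\beta|$. In case (i), the same holds for $q_{k_1}^R(m^{k_1})-q_{k_2}^R(m^{k_2})$, because truncation does not increase distances. Dominated convergence identifies $Q\beta$ in both cases. ∎

*Proof of Property 2.* Set $J_{12}=t$, and set $h_1$, $h_2$, and the other interaction effects to zero. If $\alpha=\log(y/(1-y))$ with $y\in(0,1)$, the unique equilibrium is

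$$m^2=y,\qquad m^1=\phi_t(y)=\frac{ye^{ty}}{1-y+ye^{ty}}.$$

The function $e^y$ is rational in $y$ and $\phi_1(y)$, and it is not algebraic. Hence $\phi_1$ is not algebraic, and the $D=(M+1)^2$ functions $y^r\phi_1(y)^s$, $0\le r,s\le M$, are linearly independent on $(0,1)$. We can therefore choose $y_1,\dots,y_D$ so that the matrix

$$A_t=\big[y_i^r\phi_t(y_i)^s\big]_{(r,s),\,i}$$

is invertible at $t=1$, and hence for $t$ near one.

Let $p_1=(1/D,\dots,1/D)'$ and $p_t=A_t^{-1}A_1p_1$. For $t$ near one, the entries of $p_t$ are positive. They sum to one, because the row $(0,0)$ of $A_t$ consists of ones. Give $y$ the distribution $p_t$ on these points, independently of tastes. Then B.1 holds. So does B.2, because the rows of $A_t$ corresponding to $1$, $y$, and $\phi_t(y)$ are linearly independent.

The probability of any choice profile is a fixed linear combination of the entries of $A_tp_t=A_1p_1$. Thus the distribution of the data is the same for all $t$ near one, while $J_{12}-J_{22}=t$. ∎
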